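# THE COMPLEXITY OF THE CONVEX KKM LEMMA

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Suppose that $n$ unknown closed convex sets form a KKM covering of a simplex, and that a query at a point reveals only the index of one set covering it. We show that a point within distance $\varepsilon$ of all the sets can be computed in deterministic polynomial time with $O(n^2\log(n/\varepsilon))$ queries. For $n\ge 13$ and $\varepsilon\le n^{-8}$ this number is optimal up to a constant factor, even for halfspaces. The lower bound also holds for randomized algorithms if the oracle may take earlier queries into account. We then consider equilibrium constraints given by a KKM mapping with closed convex values, on a convex body with a separation oracle and known inner and outer balls. Under a nonsatiation condition, which holds for every pseudomonotone Minty variational inequality, the signs of the constraint function suffice to find an approximate equilibrium in polynomial time. A Lipschitz convex objective can be approximately minimized at the same time. Examples show that neither convexity nor nonsatiation can be dropped.

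KEYWORDS. KKM lemma, Sperner's lemma, equilibrium constraints, query complexity, cutting plane methods, pseudomonotone variational inequalities.

## 1. INTRODUCTION

An *equilibrium constraint* requires a point $y$ of a convex set $C\subseteq\mathbb R^m$ to satisfy

$$\phi(y,v)\ge 0,\quad \forall v\in C. \tag{1.1}$$

Constraints of this kind describe variational inequalities, saddle points and best elements of preference relations. Together with an objective function they form an *equilibrium constrained optimization problem* (ECOP). Birbil, Bouza, Frenk and Still [4] obtain feasible points by applying the lemma of Knaster, Kuratowski and Mazurkiewicz (KKM) to the sets

$$\Phi(v):=\{y\in C:\phi(y,v)\ge0\}. \tag{1.2}$$

They emphasize that for convex sets this lemma follows from separation alone, although in general it is equivalent to Brouwer's theorem.

This paper asks whether the convex case is also easier computationally, and by how much. Standard terms are recalled in Appendix A, and the results that we quote are stated in Appendix B.

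Let $N:=\{1,\dots,n\}$ with $n\ge2$. For $J\subseteq N$ put $\Delta_J:=co(\{e_j:j\in J\})\subseteq\mathbb R^n$, and write $\Delta:=\Delta_N$. Closed sets $E_1,\dots,E_n\subseteq\Delta$ form a *KKM covering* if for every $x\in\Delta$ there is an index $i$ with

$$x_i>0\quad\text{and}\quad x\in E_i. \tag{1.3}$$

The KKM lemma says that such sets have a common point. We give an algorithm access to the hypothesis of the lemma and to nothing else: for a rational $x\in\Delta$, a *label oracle* returns one index satisfying (1.3). If several indices qualify, the oracle may return any of them. The task is to find an *$\varepsilon$-common point*, that is, a point of $\Delta$ whose $\ell_1$-distance to every $E_i$ is at most $\varepsilon$.

For general closed sets this task needs a number of queries exponential in $n$ (see [13]). With $\varepsilon$ given in binary it is PPAD-hard already for $n=3$ (see [5]). For convex sets it is a convex feasibility problem, but the usual methods do not apply directly. No separating hyperplanes or interior points are available, and the oracle never reports that a point lies outside a set.

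The closest results known to us are the following. Grebennikov et al. [10] obtain logarithmic bounds for halfspaces parallel to the facets of $\Delta$. They also show that $O(\log^2(1/\varepsilon))$ membership queries suffice for three convex sets that cover a triangle and each contain a different edge. They point out an obstacle to treating convex sets that contain the vertices instead [10, Remark 5.3]. Goldberg and Marmolejo-Cossío [9] learn convex partitions from labels with polynomially many queries when the dimension or the number of parts is constant.

For the infinite system (1.1), cutting plane methods are known for monotone variational inequalities [15] and for a subclass of the pseudomonotone ones [8]. Anagnostides et al. [1] give a polynomial time algorithm for Stampacchia variational inequalities with a Lipschitz operator, assuming only that a Minty solution exists. These methods evaluate the operator, and so receive a cutting plane with every query.

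In Section 2 we compute an $\varepsilon$-common point of any convex KKM covering in polynomial time with $O(n^2\log(n/\varepsilon))$ label queries. In Section 3 we prove a matching lower bound, so that the query complexity is

$$\Theta\big(n^2\log(1/\varepsilon)\big)\qquad\text{for } n\ge13,\ \varepsilon\le n^{-8}.$$

In Section 4 we solve (1.1) approximately, and optimize over it, in polynomial time from the sign of $\phi$ alone. There $\Phi$ is a KKM mapping with closed convex values on a convex body and satisfies a nonsatiation condition. No Lipschitz constant, strong convexity or error bound is needed. In Section 5 we show that one nonconvex set restores the hardness of the general KKM lemma, and that without nonsatiation exponentially many queries are required.

## 2. COMPUTING A COMMON POINT

In this section we only use that the answer to a query $x$ is an index $i$ with $x_i>0$. We call any oracle with this property a *Sperner oracle*. Let $X_i$ consist of $e_i$ and of the queried points that received the answer $i$. Our aim is to bring the polytopes $co(X_i)$ close to one point.

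The algorithm does not search for this point. It searches for a proof that no such point exists, and refutes each candidate with one query. Call a matrix $A\in[-3,3]^{n\times n}$ a *certificate* if

$$\sum_{i\in N}A_{ij}<0\ \ \forall j\in N,\qquad (Ax)_i\ge0\ \ \forall i\in N,\ x\in X_i. \tag{2.1}$$

Running a cutting plane method on a problem that will turn out to be infeasible is the "ellipsoid against hope" idea of Papadimitriou and Roughgarden [16]. Cuts in a space of matrices, derived from answers that consist only of indices, are also used by Bei, Chen and Zhang [3].

**Lemma 1.** *Let $0<\varepsilon<1$. If no point of $\Delta$ is within $\ell_1$-distance $\varepsilon$ of all the sets $co(X_i)$, then the set of certificates contains a cube with side $\varepsilon/n$.*

*Proof.* The minimum of $\sum_i\|z^i-y\|_1$ over $y\in\Delta$ and $z^i\in co(X_i)$ exceeds $\varepsilon$. By the minimax theorem there are vectors $b_i\in[-1,1]^n$ such that $\sum_i\langle b_i,z^i-y\rangle>\varepsilon$ for all these $y$ and $z^i$. Put $\beta_i:=\min_{x\in X_i}\langle b_i,x\rangle\in[-1,1]$. Choosing $y=e_j$ gives

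$$\sum_{i\in N}(b_{ij}-\beta_i)<-\varepsilon,\quad\forall j\in N.$$

Hence every matrix with $b_{ij}-\beta_i\le A_{ij}\le b_{ij}-\beta_i+\varepsilon/n$ has negative column sums. Its entries lie in $[-3,3]$, and $(Ax)_i\ge\langle b_i,x\rangle-\beta_i\ge0$ for $x\in X_i$. □

The next lemma finds a query that refutes a candidate whatever the answer is. The existence of such a point is the KKM lemma for halfspaces, and it is familiar from the theory of semimonotone matrices [6, Section 3.9]. To compute it, we follow a single branch of the induction over faces in [4, Theorem B.2].

**Lemma 2.** *Given a rational $n\times n$ matrix $A$ with negative column sums, one can compute in polynomial time a point $x\in\Delta$ such that $(Ax)_i<0$ whenever $x_i>0$.*

*Proof.* Call a nonempty set $J\subseteq N$ *blocked* if no $x\in\Delta_J$ satisfies $(Ax)_i\ge0$ for all $i\in J$. This can be tested by linear programming. The set $N$ is blocked, since $\sum_i(Ax)_i<0$ on $\Delta$. Starting from $N$, delete one element at a time as long as the set remains blocked. This takes at most $n^2$ tests. If we end with $J=\{j\}$, then $x=e_j$ has the required property.

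Otherwise $J$ is blocked, and for every $j\in J$ we have found a point $x^j\in\Delta_{J\setminus\{j\}}$ with $(Ax^j)_i\ge0$ for all $i\in J\setminus\{j\}$. Thus the matrix

$$B_{ij}:=(Ax^j)_i,\quad i,j\in J,$$

is nonnegative off the diagonal. Since $J$ is blocked, the minimax theorem gives $\pi\in\Delta_J$ with $\sum_{i\in J}\pi_i(Ax)_i<0$ for all $x\in\Delta_J$. In particular $\sum_{i\in J}\pi_iB_{ij}<0$ for every $j\in J$.

We claim that $B\mu\le0$ implies $\mu\ge0$. Suppose that $P:=\{j\in J:\mu_j<0\}$ is nonempty. For $i\in P$ we have $0\ge(B\mu)_i\ge\sum_{j\in P}B_{ij}\mu_j$, and therefore

$$0\ge\sum_{j\in P}\Big(\sum_{i\in P}\pi_iB_{ij}\Big)\mu_j .$$

For $j\in P$ the inner sum is at most $\sum_{i\in J}\pi_iB_{ij}<0$. So the right-hand side is positive, and this contradiction proves the claim.

Applying the claim to $\mu$ and $-\mu$ shows that $B$ is nonsingular. The solution of $B\mu=-(1,\dots,1)^T$ is then nonnegative and nonzero. The point $x:=\sum_j\mu_jx^j/\sum_j\mu_j$ lies in $\Delta_J$ and satisfies $(Ax)_i<0$ for all $i\in J$. □

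We can now prove the upper bound.

**Theorem 1.** *There is a deterministic algorithm that, given a rational $0<\varepsilon<1$ and any Sperner oracle, makes $O(n^2\log(n/\varepsilon))$ queries and returns points $y\in\Delta$ and $z^i\in co(X_i)$ with $\|y-z^i\|_1\le\varepsilon$ for all $i\in N$. Its running time is polynomial in $n$ and the encoding length of $\varepsilon$. If the oracle is a label oracle of a KKM covering by convex sets, then $y$ is an $\varepsilon$-common point.*

*Proof.* Run the cutting plane method of Theorem B.1 in $\mathbb R^{n\times n}$ with $R=3$ and $\rho=\varepsilon/(2n)$. Let $\bar A$ be the current proposal.

If some column $j$ of $\bar A$ has a nonnegative sum, return the cut $\sum_iA_{ij}\le\sum_i\bar A_{ij}$. Otherwise compute $x$ from $\bar A$ by Lemma 2 and query it. The answer $i$ satisfies $x_i>0$, so $(\bar Ax)_i<0$. Add $x$ to $X_i$ and return the cut $(Ax)_i\ge(\bar Ax)_i$.

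The method stops after $O(n^2\log(n/\varepsilon))$ proposals. By (2.1), every certificate for the final sets $X_i$ satisfies all the cuts. Hence the set of these certificates contains no cube with side $\varepsilon/n$. By Lemma 1 the required points $y$ and $z^i$ exist, and one linear program of polynomial size finds them. For a convex KKM covering we have $co(X_i)\subseteq E_i$, which gives the last statement. □

For polyhedra the usual rounding argument (see [11, Chapter 6]) gives an exact solution, although the algorithm never sees a defining inequality.

**Corollary 1.** *Suppose that each set of a KKM covering is defined in $\Delta$ by inequalities $\langle a,x\rangle\ge\beta$ with $a\in\mathbb Z^n$, $\beta\in\mathbb Z$ and $\|a\|_\infty\le Q$. Given the integer $Q\ge1$ and a label oracle, a point of $\cap_{i}E_i$ can be computed in time polynomial in $n$ and $\log Q$.*

*Proof.* Put $\eta:=1/(3nQ)$, $q_0:=2^{n^2}\eta^{-n}$ and $\varepsilon:=1/(3Qq_0)$. Compute an $\varepsilon$-common point $y$, and apply Theorem B.4 to obtain $p$ and $q\le q_0$. Every inequality defining $\Delta$ or one of the sets $E_i$ satisfies

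$$\langle a,p\rangle-q\beta=q(\langle a,y\rangle-\beta)+\langle a,p-qy\rangle\ge-qQ\varepsilon-nQ\eta\ge-2/3 .$$

The left-hand side is an integer, so it is nonnegative. Thus $p/q\in\cap_iE_i$. □

**Remark 1.** *Let the mapping $\Phi$ in (1.2) be a KKM mapping with closed convex values, and let $v_1,\dots,v_n\in C$ have norm at most one. The sets $E_i:=\{x\in\Delta:\sum_jx_jv_j\in\Phi(v_i)\}$ form a convex KKM covering, and a label costs at most $n$ evaluations of the sign of $\phi$. So $O(n^3\log(n/\varepsilon))$ signs yield a point of $co(\{v_1,\dots,v_n\})$ within distance $\varepsilon$ of every $\Phi(v_i)$. This is an algorithmic form of the intersection property in [4, Theorem B.4], under the same hypotheses.*

## 3. A MATCHING LOWER BOUND

An $\varepsilon$-common point can be written down with $O(n\log(n/\varepsilon))$ bits, so one might expect the search over $n\times n$ matrices to be wasteful. In this section we show that it is not. We construct coverings in which a single index is hidden. Each wrong candidate for this index can be excluded only by a query in a thin tube, and the position of the tube depends on a hidden matrix.

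We first need a lemma on volumes.

**Lemma 3.** *Let $V\subseteq\mathbb R^d$ be a bounded convex set of positive volume, let $\delta>0$, and let $\alpha_0,\dots,\alpha_k$ be affine functions with sum zero. Suppose that*

$$\operatorname{vol}\{z\in V:\alpha_i(z)\ge\delta\}<\tfrac16\operatorname{vol}V,\quad i=0,\dots,k.$$

*Then the values of each $\alpha_i$ on $V$ lie in an interval of length $2d(k+1)^2\delta$.*

*Proof.* Let $g$ be the centroid of $V$ and put $V_i^+:=\{z\in V:\alpha_i(z)\ge\alpha_i(g)\}$. By Theorem B.3 we have $\operatorname{vol}V_i^+\ge\frac13\operatorname{vol}V$. Hence $\alpha_i(g)<\delta$ for all $i$. Since the sum is zero, also $\alpha_i(g)\ge-k\delta$.

Put $\beta:=2d(k+1)\delta$, and suppose that $\alpha_i(p)-\alpha_i(g)\ge\beta$ for some $p\in V$. On the subset $(1-\frac1{2d})V_i^++\frac1{2d}p$ of $V$ we then have $\alpha_i\ge\alpha_i(g)+(k+1)\delta\ge\delta$. Since $(1-\frac1{2d})^d\ge\frac12$, this subset has volume at least $\frac16\operatorname{vol}V$, a contradiction.

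So all the functions $\alpha_i-\alpha_i(g)$ are less than $\beta$ on $V$. Their sum is zero, and hence each is at least $-k\beta$. □

**The coverings.** Let $n\ge13$ and $0<\varepsilon\le n^{-8}$, and put

$$k:=\lfloor (n-1)/2\rfloor,\qquad s:=n-k-1,\qquad\delta:=8\varepsilon .$$

Then $6\le k\le s\le n/2$. Split the indices into a set $I$, numbered $0,\dots,k$, and a disjoint set $J$ with $s$ elements. Accordingly write $x=(u,w)\in\Delta$, and let $|u|$ and $|w|$ denote the coordinate sums.

The hidden data are an index $j^*\in J$ and a matrix $M$ in the cube $V^0:=[-n^{-2},n^{-2}]^{k\times s}$. Let $M_1,\dots,M_k$ be its rows, put $M_0:=-(M_1+\dots+M_k)$, and define

$$a_i(x,M):=u_i-\frac{|u|}{k+1}-\langle M_i,w\rangle,\quad i\in I .$$

These functions have sum zero. Moreover $|\langle M_i,w\rangle|\le kn^{-2}|w|\le|w|/(k+1)$, and so

$$|w|<\tfrac12\ \text{ and }\ a_i(x,M)\ge0\quad\Longrightarrow\quad u_i>0. \tag{3.1}$$

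Now define

$$\begin{aligned}
E_i&:=\{x\in\Delta: a_i(x,M)\ge\delta(|w|-w_{j^*})\}, && i\in I,\\
E_{j^*}&:=\{x\in\Delta:|w|\ge\tfrac12\},\\
E_j&:=\Delta, && j\in J\setminus\{j^*\}.
\end{aligned} \tag{3.2}$$

**Lemma 4.** *The sets (3.2) form a KKM covering. At every $\varepsilon$-common point $(u,w)$, the unique largest coordinate of $w$ is $w_{j^*}$.*

*Proof.* Let $x=(u,w)\in\Delta$. If $w_j>0$ for some $j\ne j^*$, then $j$ satisfies (1.3). Otherwise $|w|=w_{j^*}$. If this number is at least $\frac12$, then $j^*$ satisfies (1.3). If it is smaller, choose $i\in I$ with $a_i(x,M)\ge0$ and apply (3.1).

Now let $x$ be an $\varepsilon$-common point. The linear functions $a_i(x,M)-\delta(|w|-w_{j^*})$ have coefficients of absolute value at most one, so they are at least $-\varepsilon$ at $x$. Averaging over $i\in I$ gives $|w|-w_{j^*}\le\varepsilon/\delta=\frac18$. Since $|w|\ge\frac12-\varepsilon$, it follows that $w_{j^*}>\frac14$. □

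**The oracle.** We first describe a *reference oracle*, which depends on $M$ but not on $j^*$. It maintains a convex set $V$ containing $M$, initially $V^0$, and a set $L\subseteq J$ of *released* indices, initially empty. Ties are broken by the smallest index. A query $x=(u,w)$ is answered by the first rule that applies.

1. If $w=0$, return the index of the largest $u_i$. If $|w|\ge\frac12$, return the index of the largest $w_j$.
2. If $w_j>0$ for some $j\in L$, return such a $j$.
3. Look for an index $i\in I$, not yet tested for this query, such that
$$V_i:=\{M'\in V:a_i(x,M')\ge\delta|w|\}$$
has volume at least $\frac16\operatorname{vol}V$. If there is one, *test* whether $M\in V_i$. If the test is positive, replace $V$ by $V_i$ and return $i$. If it is negative, replace $V$ by $V\setminus V_i$ and repeat this rule. If no such index is left, let $j$ be the index of the largest $w_j$, add $j$ to $L$, and return $j$.

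By (3.1) and (3.2), every answer satisfies (1.3) as long as $j^*$ has not been released. The label oracle for $(M,j^*)$ follows the reference oracle until the latter is about to release $j^*$. From then on it returns the smallest index satisfying (1.3).

**Lemma 5.** *Once the reference oracle has released at least $h$ indices, we have*

$$\operatorname{vol}V\le(n^7\varepsilon)^{kh}\operatorname{vol}V^0 .$$

*Proof.* We may assume that $\operatorname{vol}V>0$. Let $j_1,\dots,j_h$ be the first released indices, and let $\hat w^t$ be the vector $w/|w|$ of the query at which $j_t$ was released. Rule 2 did not apply to this query, so

$$\hat w^t_{j_l}=0\ \text{ for } l<t,\qquad \hat w^t_{j_t}\ge1/s. \tag{3.3}$$

At the moment of release, the functions $\alpha_i(M'):=a_i(x,M')/|w|$ satisfy the hypothesis of Lemma 3 with $d=ks$. Indeed, for a tested index the set $V_i$ has become empty, and for the other indices it has too little volume to be tested. Up to a constant, $\alpha_i(M')$ equals $-\langle M_i',\hat w^t\rangle$. Since $V$ only shrinks, the values of each $\langle M'_i,\hat w^t\rangle$ on $V$ lie in an interval of length $W:=2ks(k+1)^2\delta$.

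In each of the $k$ rows of $M'$, replace the entries in columns $j_1,\dots,j_h$ by the numbers $\langle M'_i,\hat w^1\rangle,\dots,\langle M'_i,\hat w^h\rangle$. By (3.3) this linear change of coordinates has a determinant of absolute value at least $s^{-kh}$. It maps $V$ into a box with $kh$ sides of length $W$ and all other sides of length $2n^{-2}$. Hence

$$\frac{\operatorname{vol}V}{\operatorname{vol}V^0}\le\Big(\frac{sWn^2}{2}\Big)^{kh}=\big(8\varepsilon\, ks^2(k+1)^2n^2\big)^{kh}\le(n^7\varepsilon)^{kh}.\qquad\square$$

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $n\ge13$ and $0<\varepsilon\le n^{-8}$. Suppose that a possibly randomized algorithm makes at most $T$ queries and finds an $\varepsilon$-common point with probability at least $2/3$, for every KKM covering by intersections of $\Delta$ with halfspaces and every label oracle. Here the oracle's choice among valid indices may depend on earlier queries. Then*

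$$T\ge c\,n^2\log(1/\varepsilon).$$

*For deterministic algorithms the bound also holds when the answer is a fixed function of the queried point.*

*Proof.* Choose $M\in V^0$ and $j^*\in J$ independently and uniformly, and use the oracle described above. By fixing the random bits we obtain a deterministic algorithm that succeeds with probability at least $2/3$ over $(M,j^*)$. We may assume that it stops after at most $T$ queries and outputs a point of $\Delta$, whatever answers it receives.

Run this algorithm against the reference oracle. Let $L$ be the final set of released indices, and let $\hat\jmath$ be the index of the largest $w$-coordinate of the output. Both are independent of $j^*$. If $j^*\notin L$, then the true run coincides with the reference run, and by Lemma 4 it succeeds only if $j^*=\hat\jmath$. With $h:=\lfloor s/6\rfloor\ge1$ we obtain

$$\tfrac23\le\Pr(|L|\ge h)+\frac hs,\qquad\text{and so}\qquad\Pr(|L|\ge h)\ge\tfrac12 .$$

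Let $D$ be the number of tests in the reference run. The run depends on $M$ only through the outcomes of the tests. Given the outcomes so far, $M$ is therefore uniformly distributed on the current set $V$, and the next test is positive with probability at least $\frac16$. There are at most $T$ positive tests, so the expectation of $D$ is at most $6T$. Markov's inequality now gives

$$\Pr(|L|\ge h\text{ and }D\le24T)\ge\tfrac14 .$$

The possible runs are the leaves of a binary tree of test outcomes, and at most $2^{24T}$ leaves have depth at most $24T$. The probability of a leaf is $\operatorname{vol}V/\operatorname{vol}V^0$ for its final set $V$. By Lemma 5,

$$\tfrac14\le2^{24T}(n^7\varepsilon)^{kh}\le2^{24T}\varepsilon^{kh/8}.$$

Thus $24T+2\ge\frac18kh\log_2(1/\varepsilon)$. The right-hand side exceeds $4$, and $kh\ge(n-2)^2/48$. This proves the bound.

Finally, a deterministic algorithm for fixed labellings need not repeat a query. Its answers in a run against our oracle then extend to a fixed labelling satisfying (1.3). So if it is correct for all fixed labellings, it is correct against our oracle, and the bound applies. □

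## 4. SOLVING EQUILIBRIUM CONSTRAINTS FROM SIGNS

In this section we return to the infinite system (1.1). Norms are now Euclidean, and $B(c,\delta)$ denotes a closed ball. Let $C$ be a compact convex set, given by a separation oracle, with $B(0,r)\subseteq C\subseteq B(0,1)$ for a known rational $r>0$. The function $\phi$ is given by a *sign oracle*, which decides for rational $y,v\in C$ whether $\phi(y,v)\ge0$. Write $S:=\cap_{v\in C}\Phi(v)$ for the solution set. We make two assumptions.

- **(K)** $\Phi$ is a KKM mapping (see Definition A.1) with closed convex values.
- **(N)** If $v$ is an interior point of $\Phi(v)$ in $\mathbb R^m$, then $v\in S$.

By (K) and compactness, $S$ is nonempty (see [4, Theorem 2]). We call (N) *nonsatiation*. It plays the role that the absence of nonoptimal plateaus plays in quasiconvex minimization. Both assumptions hold for the standard classes of problems.

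**Lemma 6.** *Let $\phi(y,y)=0$ on $C$, and let $y\to\phi(y,v)$ be upper semicontinuous and explicitly quasiconcave (see Definition A.2) for every $v\in C$. Then each of the following conditions implies (K) and (N).*

(1) *The function $v\to\phi(y,v)$ is explicitly quasiconvex for every $y\in C$.*

(2) *For all $y,v\in C$, $\phi(v,y)\le0$ implies $\phi(y,v)\ge0$.*

*Proof.* The values of $\Phi$ are closed and convex. Let $y\in co(\{v_1,\dots,v_l\})$. In case (1) we have $0=\phi(y,y)\le\max_i\phi(y,v_i)$. In case (2) we use $0=\phi(y,y)\ge\min_i\phi(v_i,y)$. In both cases $y\in\Phi(v_i)$ for some $i$, and (K) follows.

Let $v$ be an interior point of $\Phi(v)$. Then $\phi(y,v)\le0$ for all $y\in C$. Otherwise $v$ would lie strictly between a point $y$ with $\phi(y,v)>0$ and a point of $\Phi(v)$, and explicit quasiconcavity would give $\phi(v,v)>0$. In case (2) this already shows that $v\in S$.

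In case (1), let $w\in C\setminus\{v\}$ and let $y$ lie strictly between $v$ and $w$. Since $\phi(y,v)\le0$ and $\phi(y,y)=0$, explicit quasiconvexity excludes $\phi(y,w)<0$. So $y\in\Phi(w)$, and letting $y$ tend to $v$ gives $v\in\Phi(w)$. □

Case (1) contains the continuous concave-convex functions that vanish on the diagonal. Case (2) contains the Minty variational inequality $\phi(y,v)=\langle v-y,F(v)\rangle$ for every pseudomonotone $F$ (see Definition A.3), continuous or not. The implication in case (2) also holds whenever $\phi(y,v)=-\phi(v,y)$. A sign query is then a pairwise comparison in a preference relation that need not be transitive.

Signs carry no scale, so we measure errors in the arguments of $\phi$. A point $y\in C$ is an *$\varepsilon$-solution* of (1.1) if for every $w\in C$ there are $y',w'\in C$ with

$$\|y'-y\|\le\varepsilon,\qquad\|w'-w\|\le\varepsilon,\qquad\phi(y',w')\ge0. \tag{4.1}$$

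If $\phi$ happens to have Lipschitz constant $\ell$ in each argument, then (4.1) gives the usual guarantee that $\phi(y,w)\ge-2\ell\varepsilon$ for all $w\in C$. We do not claim that $y$ is close to $S$.

A given set $\Phi(v)$ may have empty interior. The KKM property lets us find a nearby value that contains a known ball, and for such a set membership queries yield a hyperplane.

**Lemma 7.** *Assume (K) and (N). Given rational $c$ and $\delta>0$ with $B(c,\delta)\subseteq C$, one can compute in polynomial time a point $v\in B(c,\delta)$ and either conclude that $v\in S$ or find a vector $a\ne0$ with*

$$\langle a,z-v\rangle\le\delta\|a\|,\quad\forall z\in\Phi(v). \tag{4.2}$$

*Proof.* Put $v_0:=c$ and $v_i:=c+\delta e_i$ for $1\le i\le m$. With $l:=m(m+1)+1$, the $l$ points

$$c+\frac\delta m\,(t,t^2,\dots,t^m),\qquad t=\tfrac1l,\tfrac2l,\dots,1,$$

lie in $co(\{v_0,\dots,v_m\})$. By (K), each belongs to some $\Phi(v_i)$. So by sign queries we find a vertex $v=v_i$ and $m+1$ of these points that lie in $\Phi(v)$. They are affinely independent, by the Vandermonde determinant, and have polynomial encoding length. Hence we can compute their barycenter $p$ and a rational $0<\rho\le1$ of polynomial length with $B(p,\rho)\subseteq\Phi(v)$.

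Put $\sigma:=\delta/5$ and $\tau:=\sigma\rho/2$. Apply Theorem B.2 to the set $\Phi(v)$ and the point $q:=v+\sigma(v-p)$, with tolerance $\tau$. In the first outcome there is a point $q'\in\Phi(v)$ with $\|q-q'\|\le\tau$. Then $p':=p+(q-q')/\sigma$ is an interior point of $\Phi(v)$. So is $v=(q'+\sigma p')/(1+\sigma)$, and (N) gives $v\in S$.

In the second outcome we obtain a vector $a$ with $\|a\|\ge1$. For $z\in\Phi(v)$, the point $z_\sigma:=(1-\sigma)z+\sigma p$ satisfies $B(z_\sigma,\tau)\subseteq\Phi(v)$. Therefore

$$\langle a,z-v\rangle=\langle a,z_\sigma-q\rangle+\sigma\langle a,z-p\rangle+\sigma\langle a,v-p\rangle\le\tau+4\sigma\|a\|\le\delta\|a\|.\qquad\square$$

Since $S$ may be a single point, we need cuts that miss it by a definite margin. For Lipschitz operators, Anagnostides et al. [1] obtain such cuts from an extragradient step. Without continuity, we search for a suitable step by an inner cutting plane method. A similar inner search is used for nonsmooth minimization in [7].

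**Lemma 8.** *Assume (K) and (N). Let $0<\varepsilon<1$ be rational and put $\gamma:=\varepsilon^2r/108$. Given a rational $y\in C$, one can in polynomial time either conclude that $y$ is an $\varepsilon$-solution or find a vector $a\ne0$ with*

$$\langle a,z-y\rangle\le-\gamma\|a\|,\quad\forall z\in S. \tag{4.3}$$

*Proof.* Put $\theta:=\varepsilon/3$, $\eta:=\theta r/6$ and $\delta:=\theta\eta/4$, so that $\gamma=\theta\eta/2$. Run the method of Theorem B.1 in $\mathbb R^m$ with $R=1$ and $\rho=3\eta$. If a proposal $w$ lies outside $C':=(1-\theta)C$, return a cut that is valid for $C'$.

Otherwise put $c:=y+\theta(w-y)$. Since $B(w,\theta r)\subseteq C$, we have $B(c,\delta)\subseteq B(c,\theta^2r)\subseteq C$. Lemma 7 gives a point $v$ with $\|v-c\|\le\delta$, and hence $\|v-y\|\le2\theta+\delta$. If it reports $v\in S$, then (4.1) always holds with $y'=v$, and we stop.

If not, we have a vector $a$ satisfying (4.2). We write the argument for $\|a\|=1$; the one comparison that involves this norm can be decided by squaring. If $\langle a,w-y\rangle\le-\eta$, then every $z\in S\subseteq\Phi(v)$ satisfies

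$$\langle a,z-y\rangle=\langle a,z-v\rangle+\langle a,v-c\rangle+\theta\langle a,w-y\rangle\le2\delta-\theta\eta=-\gamma,$$

and we stop with (4.3). If $\langle a,w-y\rangle>-\eta$, we return the cut $\langle a,z-w\rangle\le0$ and continue.

Suppose that the cutting plane method runs to its end. We show that $y$ is then an $\varepsilon$-solution. Let $\bar w\in C$ and put $w_0:=(1-2\theta)\bar w$. Then $B(w_0,6\eta)=B(w_0,\theta r)\subseteq C'$. Some point $w_1\in B(w_0,3\eta)$ violates one of the cuts. Since $w_1\in C'$, this cut comes from a triple $(w,v,a)$ as above. The point $w':=w_1+3\eta a$ lies in $C'$ and satisfies $\|w'-\bar w\|\le2\theta+\theta r\le\varepsilon$. Moreover,

$$\langle a,w'-v\rangle=\langle a,w'-w\rangle+(1-\theta)\langle a,w-y\rangle+\langle a,c-v\rangle\ge3\eta-\eta-\delta\ge\eta .$$

By (4.2), the points $v+t(w'-v)$ with $\delta/\eta<t\le1$ do not belong to $\Phi(v)$. The KKM property for the pair $\{v,w'\}$ puts them in $\Phi(w')$. This set is closed and $\delta/\eta=\theta/4$, so it also contains $y':=v+\frac\theta4(w'-v)$. Finally $\|y'-y\|\le\frac\theta2+2\theta+\delta\le\varepsilon$, and (4.1) is verified for $\bar w$. □

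We can now treat the ECOP

$$\begin{array}{ll}\min\limits_y & f(y)\\ \text{s.t.} & y\in C\\ & \phi(y,v)\ge0,\ \ \forall v\in C.\end{array}$$

**Theorem 3.** *Let $C$ be as above and assume (K) and (N). Let $f$ be convex with Lipschitz constant one on $C$, and be given by an oracle for values and subgradients. For rational $0<\varepsilon<1$, a deterministic algorithm that accesses $\phi$ only through its sign computes an $\varepsilon$-solution $y$ of (1.1) with*

$$f(y)\le\min_{z\in S}f(z)+\varepsilon .$$

*Its running time is polynomial in $m$ and the encoding lengths of $r$ and $\varepsilon$.*

*Proof.* Let $\gamma$ be as in Lemma 8 and put $\kappa:=\gamma/2$. Run the method of Theorem B.1 in $\mathbb R^m$ with $R=1$ and $\rho=\kappa r$. If a proposal $y$ lies outside $C$, return a cut that is valid for $C$. Otherwise apply Lemma 8. If it gives a vector $a$, return the cut $\langle a,z-y\rangle\le0$.

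If it reports an $\varepsilon$-solution, record $y$ and take a subgradient $g$ of $f$ at $y$. When $g=0$, the point $y$ minimizes $f$ on $C$ and we output it. When $g\neq0$, return the cut $\langle g,z-y\rangle\le0$. If the method runs to its end, output the best recorded point.

Let $y^*$ minimize $f$ on $S$. The ball $B((1-\kappa)y^*,\kappa r)$ lies in $C$, and its points are within distance $\gamma$ of $y^*$. It therefore satisfies the cuts for $C$ and, by (4.3), the cuts from Lemma 8. When the method ends, some point $z$ of this ball must violate a subgradient cut. So there is a recorded point $y$ with $\langle g,z-y\rangle>0$, and

$$f(y)<f(z)\le f(y^*)+\gamma\le f(y^*)+\varepsilon .$$

Both cutting plane methods make polynomially many proposals of polynomial length, which gives the bound on the running time. □

**Remark 2.** *In the general ECOP of [4], the set $C$ and the function $\phi$ also depend on an upper level variable. Theorem 3 applies to each fixed value of that variable for which its hypotheses hold. It does not optimize over that variable, a task that includes linear bilevel programming.*

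## 5. THE ROLE OF THE ASSUMPTIONS

In this section we show that the hypotheses of our two algorithms cannot be omitted. In the first example all sets but one are convex, and the exceptional set is the complement of a known ball.

**Example 1.** Let $E'_1,\dots,E'_{n-1}$ be an arbitrary KKM covering of the simplex with $n-1$ vertices. For $x\in\Delta$ put $q(x):=\|x\|_2^2+x_n$, and let $D:=\{x\in\Delta:q(x)\le1\}$. On $D$ we have $x_n\le\frac23$. With $\pi(x):=(x_1,\dots,x_{n-1})/(1-x_n)$, define

$$E_i:=co(\{x\in D:\pi(x)\in E_i'\}),\ \ i<n,\qquad E_n:=\{x\in\Delta:q(x)\ge1\}.$$

A point of $D$ can be given the label of $\pi(x)$. A point outside $D$ has $x_n>0$ and can be given the label $n$. So this is a KKM covering, and each label costs at most one query to the original covering.

Let $y$ be an $\varepsilon$-common point with $\varepsilon<\frac13$, and let $i<n$. Choose $z\in E_i$ with $\|z-y\|_1\le\varepsilon$. Write it as a convex combination $z=\sum_t\lambda_tx^t$ with $x^t\in D$ and $\pi(x^t)\in E'_i$. The function $q$ has Lipschitz constant $3$ on $\Delta$ for the $\ell_1$-norm, so $q(z)\ge1-6\varepsilon$. Hence

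$$\sum_t\lambda_t\|x^t-z\|_2^2=\sum_t\lambda_tq(x^t)-q(z)\le6\varepsilon .$$

Some $x^t$ therefore satisfies $\|x^t-y\|_1\le4\sqrt{n\varepsilon}$, and then

$$\|\pi(x^t)-\pi(y)\|_1\le\frac{2\|x^t-y\|_1}{1-x^t_n}\le24\sqrt{n\varepsilon}.$$

So $\pi(y)$ is a $24\sqrt{n\varepsilon}$-common point of the original covering. The problem with one nonconvex set thus contains the general problem with $n-1$ sets. In particular, by [5] it is PPAD-hard for $n=4$.

The second example satisfies the hypotheses of Lemma 2, Theorem 1(2) and Theorem 2 in [4], but violates (N).

**Example 2.** Let $C=B(0,1)$, let $p$ be a uniformly random unit vector, and write $t_+:=\max\{t,0\}$. Put

$$\phi(y,v):=-\min\big\{(\tfrac12-\langle p,y\rangle)_+,\ (\langle p,v\rangle-\tfrac12)_+\big\}.$$

This function is Lipschitz and vanishes on the diagonal. It is quasiconcave in $y$ and quasiconvex in $v$, so (K) holds. Taking $w=p$ in (4.1) shows that every $\frac14$-solution satisfies $\langle p,y\rangle\ge\frac14$.

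Consider an algorithm that makes at most $T$ queries and even receives the exact values of $\phi$. Its run with all answers equal to zero does not depend on $p$. The true run differs from it only if some queried $v$ has $\langle p,v\rangle>\frac12$. So the algorithm succeeds only if one of at most $T+1$ points of $C$, chosen independently of $p$, has inner product at least $\frac14$ with $p$. By Theorem B.5 this has probability at most $(T+1)e^{-m/32}$. Hence any constant probability of success requires exponentially many queries.

**Conclusion.** For convex sets the KKM lemma can be made constructive in polynomial time, from its covering hypothesis alone. For $n\ge13$ and $\varepsilon\le n^{-8}$ it costs $\Theta(n^2\log(1/\varepsilon))$ label queries, whereas one nonconvex set brings back the hardness of the general lemma. Under (K) and (N), equilibrium constraints on a convex body can be solved and optimized over approximately in polynomial time from signs. We have not determined the optimal number of sign queries in Theorem 3, nor whether the randomized lower bound in Theorem 2 holds for a labelling fixed in advance.

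## APPENDIX A

Running times refer to the oracle Turing machine model of [11], in which the answers of an oracle have length polynomial in that of the query. A *separation oracle* for $C$ decides whether a rational point $z$ lies in $C$. If it does not, the oracle returns $g\ne0$ with $\langle g,z'-z\rangle\le0$ for all $z'\in C$.

**Definition A.1.** *A mapping $\Phi:C\rightrightarrows C$ is a KKM mapping if every convex combination of points $v_1,\dots,v_l\in C$ lies in one of the sets $\Phi(v_1),\dots,\Phi(v_l)$. For the mapping (1.2) this is equivalent to proper quasimonotonicity of $\phi$ (see [4, Lemma 1]).*

**Definition A.2.** *A function $\psi$ on a convex set is explicitly quasiconvex if $\psi(z)\le\max\{\psi(y),\psi(v)\}$ whenever $z$ lies strictly between $y$ and $v$, with strict inequality when $\psi(y)\ne\psi(v)$. It is explicitly quasiconcave if $-\psi$ has this property. Every convex function is explicitly quasiconvex.*

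**Definition A.3.** *A mapping $F:C\to\mathbb R^m$ is pseudomonotone if, for all $y,v\in C$, $\langle F(y),v-y\rangle\ge0$ implies $\langle F(v),v-y\rangle\ge0$.*

## APPENDIX B

Besides the minimax theorem and the polynomial solvability of linear programs, our proofs use the following results. The first is Vaidya's cutting plane method [17]. We state it with the usual rounding of proposals and cuts, which costs a constant factor in $\rho$.

**Theorem B.1.** *Given $d$ and rationals $0<\rho\le R$, a deterministic method proposes rational points $z^1,z^2,\dots\in\mathbb R^d$ and receives after each $z^t$ an arbitrary rational vector $g^t\ne0$. It stops after $O(d\log(2dR/\rho))$ proposals, and then the set*

$$\{z\in[-R,R]^d:\langle g^t,z-z^t\rangle\le0\ \ \forall t\}$$

*contains no ball of radius $\rho$. The proposals have length polynomial in $d$ and the lengths of $R$ and $\rho$. The running time is polynomial in these quantities and the lengths of the vectors $g^t$.*

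The second result reduces weak separation to membership. It goes back to Yudin and Nemirovski; see [11, Theorems 4.3.2 and 4.4.4].

**Theorem B.2.** *Let $K$ be a closed convex set with a membership oracle, and let rational $p$ and $\rho>0$ with $B(p,\rho)\subseteq K\subseteq B(0,1)$ be given. For rational $q$ and $\tau>0$, a deterministic polynomial time algorithm either asserts correctly that $q$ is within distance $\tau$ of $K$, or finds a vector $a$ with $\|a\|_\infty=1$ such that $\langle a,z-q\rangle\le\tau$ whenever $B(z,\tau)\subseteq K$.*

**Theorem B.3** (Grünbaum [12])**.** *A closed halfspace that contains the centroid of a bounded convex set of positive volume contains at least the fraction $1/e$ of its volume.*

**Theorem B.4** (Lenstra, Lenstra and Lovász [14])**.** *For rational $y\in\mathbb R^n$ and $0<\eta<1$, one can compute in polynomial time $p\in\mathbb Z^n$ and an integer $1\le q\le2^{n^2}\eta^{-n}$ with $\|qy-p\|_\infty\le\eta$.*

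**Theorem B.5** (see [2, Lemma 2.2])**.** *If $p$ is uniformly distributed on the unit sphere of $\mathbb R^m$, $\|z\|\le1$ and $0<t<1$, then $\Pr(\langle p,z\rangle\ge t)\le e^{-mt^2/2}$.*
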